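# Smallest relevant regions for classification and clustering of Gaussian-equivalent functional data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Points selected from functional data are often read as showing where the information about a label lies. This presupposes that there is a smallest region carrying all that information. We study this question when the law of the data is equivalent to that of a stationary Gaussian process on an interval of length $L$, or of a stationary isotropic Gaussian field on a ball of diameter $L$. Let $\ell$ be the critical length, or diameter, beyond which the process can be extrapolated without error. With no regularity assumption on the spectrum or the label, we prove that every label has a smallest sufficient closed region when $L<\ell$, apart from countably many values of $L$, and that some label does not when $L>\ell$. Exceptional values can occur. For monotone spectral densities there are none, and the property holds if and only if a logarithmic integral converges. If the Bayes rule is unique, is nonconstant and has such a region, then penalized point selection estimates the region consistently, provided the penalty decreases slowly enough. The admissible speed depends on the distribution, and we show that no estimator is consistent throughout the model.

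*Some key words:* Beurling–Malliavin theorem; Domain selection; Gaussian process; Identifiability; Variable selection.

## 1. INTRODUCTION

Delaigle et al. (2012) proposed classifying and clustering random functions through their values at a few points, chosen to optimize an estimate of performance. Much of the appeal lies in interpretation. The selected points are taken to mark the parts of the domain that matter, and the parts that matter for classification can be compared with those that matter for clustering. Their theory treats a bounded number of points and assumes a unique optimal configuration. It leaves open whether the problem itself has a relevant region for the points to find.

In finite dimensions the answer is simple. If a random vector has a positive density, the intersection of two sufficient sets of coordinates is sufficient, so a smallest such set exists (Pearl, 1988). For random functions, positivity of all finite-dimensional densities is not enough. A Gaussian process with squared exponential covariance has analytic paths. Every subinterval then carries all the information about every label, and no region is distinguished.

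Existing identification results impose a model on the response. Some posit finitely many influential points (Kneip et al., 2016; Berrendero et al., 2018; Poß et al., 2020). Others define the region as the support of a slope function (James et al., 2009; Hall and Hooker, 2016). For other methods of selecting points or subintervals, see Ferraty et al. (2010) and Kraus and Stefanucci (2019).

In this paper the label is arbitrary. We assume instead that the data have the same null sets as a stationary Gaussian process, taken to be isotropic if the domain is multidimensional. There is an obvious obstruction to the existence of relevant regions, namely that part of the domain may determine the whole process. Our main result is that on intervals and balls this is the only obstruction, except for countably many sizes of domain. An example shows that the exception cannot be removed. We then give a penalized form of point selection that recovers the region under the conditions in §4.2, and show that its tuning cannot be made universal.

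The closest mathematical work is in linear prediction theory. Levinson and McKean (1964), de Branges (1968) and Dym and McKean (1976) describe the linear span of a stationary process over an interval by means of entire functions. Kotani (1973) uses compactly supported test functions to treat more general sets, under growth conditions on the spectral density. The step that we believe to be new is Proposition 1 in the Appendix, an intersection theorem for arbitrary compact sets that needs no regularity of the spectrum. It rests on the multiplier theorem of Beurling and Malliavin (1962).

## 2. MODEL AND METHODOLOGY FOR CLASSIFICATION

### 2.1. Model

We observe $n$ independent copies of $(X,I)$, where $I\in\{0,1\}$ is a class label and $X$ is a continuous random function on $\mathcal I=L\mathcal I_1$. Here $\mathcal I_1\subset\mathbb R^d$ is compact and convex, has diameter 1, and contains the origin in its interior. For curves, $d=1$ and $\mathcal I$ is an interval of length $L$.

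*Condition A.* The law of $X$ has the same null sets as the law of the restriction to $\mathcal I$ of a nonzero, centred, continuous, stationary and isotropic Gaussian process $G$ on $\mathbb R^d$.

Isotropy is no restriction when $d=1$. The data themselves need be neither stationary nor Gaussian. By the Cameron–Martin theorem, Condition A holds if $X$ is the sum of $G$ and any independent process whose paths lie in the reproducing kernel Hilbert space of $G$. It also holds if it holds within each class. It does not cover two mutually singular Gaussian classes.

Let $\mu$ be the spectral measure of $G$, so that $E\{G(0)G(t)\}=\int e^{it\cdot\lambda}\,d\mu(\lambda)$. A set *determines* $G$ if every $G(t)$, $t\in\mathbb R^d$, lies in the closed linear span of the values of $G$ on that set. Define $\ell\in[0,\infty]$ to be the infimum of the diameters of balls that determine $G$. For $d=1$, computing $\ell$ from $\mu$ is the type problem, solved by Poltoratski (2013).

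### 2.2. Sufficient sets

Write $A^\epsilon$ for the open $\epsilon$-neighbourhood of $A$ in $\mathbb R^d$, and $\mathcal F(A)$ for the completed $\sigma$-field generated by $X(t)$, $t\in A\cap\mathcal I$. Let $\xi$ be a bounded measurable function of $X$.

A closed set $A\subset\mathcal I$ is *sufficient* for $\xi$ if $\xi$ is $\mathcal F(A^\epsilon)$-measurable for every $\epsilon>0$. Neighbourhoods are used so that a derivative at $t$ counts as information located at $t$. Put
$$R(\xi)=\bigcap\{A: A\text{ is sufficient for }\xi\}.$$
We call $\xi$ *localizable* if $R(\xi)$ is sufficient, that is, if a smallest sufficient set exists.

A point lies outside $R(\xi)$ exactly when some neighbourhood of it can be discarded without loss. Localizability therefore means that the parts of the domain which can be discarded one at a time can also be discarded together.

Let $p(x)=\mathrm{pr}(I=1\mid X=x)$. Taking $\xi=p(X)$ gives the region relevant to the conditional distribution of the label. Taking the Bayes rule $\xi^*=1\{p(X)>1/2\}$ gives the region relevant to classification. A classifier $\xi$, with error rate $\mathrm{err}(\xi)=\mathrm{pr}(\xi\ne I)$, satisfies
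$$\mathrm{err}(\xi)-\mathrm{err}(\xi^*)=E\{|2p(X)-1|\,1(\xi\ne\xi^*)\}.\tag{1}$$
Suppose that $\mathrm{pr}\{p(X)=1/2\}=0$. Then (1) tends to zero along a sequence of classifiers if and only if they converge to $\xi^*$ in probability. Hence $A$ is sufficient for $\xi^*$ if and only if the Bayes error can be approached using finitely many points arbitrarily close to $A$.

### 2.3. Choosing the points

Let $\mathcal T_n$ be increasing finite collections of nonempty finite subsets of $\mathcal I$, with $\log|\mathcal T_n|=o(n)$. We require that every nonempty finite subset of some countable dense set eventually belongs to $\mathcal T_n$. Fix a classification method that is universally consistent in each finite dimension, such as a nearest neighbour method (Stone, 1977).

For $T\in\mathcal T_n$, construct a classifier $\hat\xi_T$ from the values on $T$ of the first half of the sample. Let $\widehat{\mathrm{err}}(T)$ be its error rate on the second half. We choose $\hat T\in\mathcal T_n$ to minimize
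$$\widehat{\mathrm{err}}(T)-\kappa_n D(T),\qquad D(T)=\int_{\mathcal I}\mathrm{dist}(t,T)\,dt,\tag{2}$$
where $\kappa_n>0$. Without the second term, this is a sample-splitting version of the criterion of Delaigle et al. (2012). The second term favours configurations that leave much of the domain untouched.

## 3. CLUSTERING

A population clustering, for instance by $k$-means, assigns to each function a cluster index $\xi^{\rm c}$. This is a bounded function of $X$, so the definitions of §2.2 and the results of §4.1 apply to it. When $\xi^*$ and $\xi^{\rm c}$ are both localizable, the sets $R(\xi^*)\setminus R(\xi^{\rm c})$ and $R(\xi^{\rm c})\setminus R(\xi^*)$ describe what one analysis needs and the other does not. Our results on estimation concern classification only.

## 4. THEORETICAL PROPERTIES

### 4.1. Existence of the relevant region

**THEOREM 1.** *Assume Condition A. There is a countable set $\mathcal E$, depending only on $G$ and $\mathcal I_1$, for which the following hold.*

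*(i) If $L<\ell$ and $L\notin\mathcal E$, then every $\xi$ is localizable. If $L<\ell$ and $L\in\mathcal E$, this remains true for every $\xi$ such that $R(\xi)$ lies in the interior of $\mathcal I$.*

*(ii) Let $\mathcal I$ be an interval or a ball. If $L>\ell$, then some label of the form $1\{X(t)>0\}$ is not localizable. If $L>2\ell$, then no nonconstant $\xi$ is localizable.*

*(iii) If $L<\ell$ and $\xi=1(\int X\,d\beta>a)$, where $\beta$ is a finite signed measure on $\mathcal I$, then the support of $\beta$ is the smallest sufficient set.*

Part (i) is the main assertion. Part (ii) is elementary and shows that the threshold is sharp. We make no claim at $L=\ell$. Part (iii) shows that the region agrees with the usual one in linear models.

The next result makes the criterion explicit. Write $w(|\lambda|)$ for the density of the absolutely continuous part of $\mu$, and consider the condition
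$$\int_0^\infty\frac{\log w(r)}{1+r^2}\,dr>-\infty.\tag{3}$$

**THEOREM 2.** *Assume Condition A.*

*(i) If (3) holds, then $\ell=\infty$.*

*(ii) Suppose that $\mu$ is absolutely continuous and that $w$ lies between two positive multiples of a nonincreasing function. If (3) holds, then every $\xi$ is localizable, for every $L$. If (3) fails, then every closed ball of positive radius in $\mathcal I$ is sufficient for every $\xi$, and no nonconstant $\xi$ is localizable.*

The link between (3) and extrapolation is classical; the conclusions about labels are what we add. Relevant regions exist for all Matérn covariances. They also exist when $w(r)=\exp(-r^a)$ with $0<a<1$, although the paths are then infinitely differentiable. When $w(r)=\exp\{-r/\log^b(e+r)\}$, they exist if and only if $b>1$.

*Remark 1.* Presmoothing can move data from one case to the other. Let $d=1$, and let $G$ be a Matérn process convolved with a kernel. If the kernel is compactly supported, its Fourier transform has a convergent logarithmic integral, so (3) persists and Theorem 1(i) applies. If the kernel is Gaussian, then no nonconstant label is localizable.

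The set $\mathcal E$ comes from a boundary effect and cannot be dispensed with.

**THEOREM 3.** *There is a continuous stationary Gaussian process on $\mathbb R$ satisfying (3), and a binary function of its restriction to an interval of length $2\pi$, such that this function is not localizable.*

### 4.2. Estimation of the relevant region

Write $R=R(\xi^*)$. Error rates of empirical classifiers are conditional on the data.

**THEOREM 4.** *Suppose that $\mathrm{pr}\{p(X)=1/2\}=0$ and that $\xi^*$ is nonconstant and localizable.*

*(i) Let $\hat\xi_n$ be any classifiers based on finite sets of points $\hat T_n$. If $\mathrm{err}(\hat\xi_n)\to\mathrm{err}(\xi^*)$ in probability, then $\sup_{t\in R}\mathrm{dist}(t,\hat T_n)\to0$ in probability.*

*(ii) There are deterministic $T_n\in\mathcal T_n$ such that*
$$\max_{t\in T_n}\mathrm{dist}(t,R)\to0,\qquad b_n=E\{\mathrm{err}(\hat\xi_{T_n})\}-\mathrm{err}(\xi^*)\to0.$$
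*Put $a_n=\{n^{-1}\log(2|\mathcal T_n|)\}^{1/2}$. If $\kappa_n\to0$ and $(a_n+b_n)/\kappa_n\to0$ for one such sequence, then, in probability, $\mathrm{err}(\hat\xi_{\hat T})\to\mathrm{err}(\xi^*)$ and $\hat T\to R$ in Hausdorff distance.*

Thus every consistent method of point selection must approach the whole of $R$, and (2) approaches nothing else. For example, $\kappa_n=1/\log n$ is admissible whenever $a_n$ and $b_n$ decay polynomially. Some dependence on the distribution is unavoidable.

**THEOREM 5.** *Fix $G$ and $\mathcal I$ with $L<\ell$. No estimator converges to $R$ in Hausdorff distance, in probability, for every distribution that satisfies Condition A and the hypotheses of Theorem 4.*

## APPENDIX: PROOFS

### Notation and results used

Put $e_t(\lambda)=e^{it\cdot\lambda}$, and let $H(A)$ be the closed span of $\{e_t:t\in A\}$ in complex $L^2(\mu)$, with $H(\emptyset)=\{0\}$. The isometry $G(t)\mapsto e_t$ identifies $H(A)$ with the complexified closed span of $G$ on $A$. Sufficiency depends on the law of $X$ only through its null sets, so in proving Theorems 1–3 we take $X=G$ on $\mathcal I$.

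By isotropy there is a finite symmetric measure $\mu_1$ on $\mathbb R$ such that
$$\int h\,d\mu=\iint h(r\theta)\,d\mu_1(r)\,d\theta,$$
where $d\theta$ is the uniform probability measure on the unit sphere. For $d=1$ we have $\mu_1=\mu$. Constants $C$ may change from line to line.

Besides standard complex analysis, we use three published results.

(a) *Multiplier theorem* (Beurling and Malliavin, 1962). Let $f$ be entire of exponential type, with $f\ge1$ on $\mathbb R$ and $\int(1+x^2)^{-1}\log f(x)\,dx<\infty$. For each $a>0$ there is a nonzero entire function $B$, of exponential type at most $a$, such that $fB$ is bounded on $\mathbb R$.

(b) *Levinson–Beurling gap theorem* (Koosis, 1988, Ch. VII). If the Fourier transform of a nonzero finite complex measure $\nu$ on $\mathbb R$ vanishes on an interval, then $\int_0^\infty(1+x^2)^{-1}\log|\nu|([x,\infty))\,dx>-\infty$.

(c) *Turán's inequality* (Nazarov, 1994). For each arc $E$ there is a $C$ such that $\int_E|q|^2\ge e^{-C(m+1)}\int_0^{2\pi}|q|^2$ for all $m$ and all trigonometric polynomials $q$ of degree at most $m$.

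We also use the following observation. If a variable $Y$ in a Gaussian Hilbert space lies outside a closed subspace $\mathcal V$, its conditional law given $\mathcal V$ is nondegenerate normal. Hence $1(Y>a)$ is not $\sigma(\mathcal V)$-measurable, even after restriction to an event of positive probability in $\sigma(\mathcal V)$.

### Preliminary lemmas

The first lemma is a standard consequence of second quantization (Janson, 1997, Ch. 4). We include a proof.

**LEMMA 1.** *Let $\mathcal V_\alpha$ be closed subspaces of a real Gaussian Hilbert space. If a bounded $\xi$ is measurable with respect to each completed $\sigma(\mathcal V_\alpha)$, then it is measurable with respect to the completion of $\sigma(\bigcap_\alpha\mathcal V_\alpha)$.*

*Proof.* Put $\mathcal W(Y)=\exp\{Y-E(Y^2)/2\}$ and $\Phi(Y)=E\{\xi\mathcal W(Y)\}$. The function $\Phi$ is continuous. If $\Pi$ is the projection onto $\mathcal V$, then $E\{\mathcal W(Y)\mid\mathcal V\}=\mathcal W(\Pi Y)$.

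The variables $\mathcal W(Y)$ span a dense subspace of $L^2$. So $\xi$ is $\sigma(\mathcal V)$-measurable if and only if $\Phi=\Phi\circ\Pi$, that is, if and only if $\Phi$ is invariant under translation by $\mathcal V^\perp$. Invariance under every $\mathcal V_\alpha^\perp$ gives invariance under their closed span, which is $(\bigcap_\alpha\mathcal V_\alpha)^\perp$. ∎

**LEMMA 2.** *For $\rho>0$, consider the equations*
$$\int e^{isr}g(r)\,d\mu_1(r)=0\qquad(|s|\le\rho).\tag{A1}$$
*If $2\rho<\ell$, they have a nonzero even solution $g\in L^2(\mu_1)$. If they have any nonzero solution in $L^2(\mu_1)$, then $2\rho\le\ell$.*

*Proof.* Let $2\rho<\ell$. There are $\delta>0$ and a nonzero $h\in L^2(\mu)$ such that $f(t)=\int e_th\,d\mu$ vanishes for $|t|\le\rho+\delta$. Define the even functions
$$g_x(r)=\int e^{irx\cdot\theta}h(r\theta)\,d\theta,\qquad v_x(s)=\int e^{isr}g_x(r)\,d\mu_1(r).$$
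Then $g_x\in L^2(\mu_1)$. By rotation invariance, the mean of $f$ over the sphere with centre $x$ and radius $s$ is $\int v_x(s\theta_1)\,d\theta$. For $d=1$ this equals $v_x(s)$. For $d\ge2$ it is a positive multiple of
$$s^{2-d}\int_0^s(s^2-u^2)^{(d-3)/2}v_x(u)\,du.$$
This Abel transform is injective on $[0,\rho]$. Hence $g_x$ solves (A1) whenever $|x|\le\delta$.

Suppose that $g_x=0$ in $L^2(\mu_1)$ for all rational $x$ in this ball. Then, for $\mu_1$-almost every $r$, the analytic function $x\mapsto g_x(r)$ vanishes identically. It follows that $f(x)=\int g_x\,d\mu_1=0$ for all $x$, contradicting $h\neq0$.

Conversely, the even and odd parts of a solution are solutions, so we may take a nonzero solution $g$ to be even or odd. Define $h(r\theta)=g(r)$ in the first case and $h(r\theta)=g(r)\theta_1$ in the second. Then $h\ne0$, and integrating first over $r$ gives $\int e_th\,d\mu=0$ for $|t|\le\rho$. ∎

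The next lemma follows a classical argument from weighted approximation (Koosis, 1988, Ch. VI). Let $\mathcal Q$ be the space of finite sums $q(z)=\sum_ja_je^{is_jz}$ with real $s_j\in[-\rho,\rho]$, and let $\|q\|$ denote the norm in $L^2(\mu_1)$.

**LEMMA 3.** *If $2\rho<\ell$, there is an entire function $k$ of exponential type, nonnegative on $\mathbb R$, such that $\int(1+x^2)^{-1}\log\{1+k(x)\}\,dx<\infty$ and*
$$|q(r)|^2\le k(x)\,\|q\|^2\qquad(q\in\mathcal Q;\ r,x\in\mathbb R;\ |r-x|\le1).$$

*Proof.* Take a nonzero even solution $g$ of (A1), and put $\Gamma(z)=\int(r-z)^{-1}g(r)\,d\mu_1(r)$ for nonreal $z$. The identity
$$\frac{e^{isr}-e^{isz}}{r-z}=i\int_0^se^{iur}e^{i(s-u)z}\,du$$
and (A1) give $q(z)\Gamma(z)=\int(r-z)^{-1}q(r)g(r)\,d\mu_1(r)$. Therefore
$$|q(z)\Gamma(z)|\le\|q\|\,\|g\|/|\mathrm{Im}\,z|.\tag{A2}$$

By Stieltjes inversion, $\Gamma$ is not identically zero. Being odd, it is not identically zero in the upper half-plane. It is bounded for $\mathrm{Im}\,z\ge2$, so
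$$\omega(u)=\log^+\{\|g\|/|\Gamma(u+3i)|\}$$
is integrable against $(1+u^2)^{-1}$.

Let $\|q\|\le1$. By (A2), $\log|q(u+3i)|\le\omega(u)$. The functions $q(z)e^{\pm i\rho(z-3i)}$ are bounded above and below the line $\mathrm{Im}\,z=3$, respectively. The Poisson inequality gives, for $y\neq0$,
$$\log|q(x+3i+iy)|\le\rho|y|+\frac1\pi\int\frac{|y|\,\omega(u)}{(u-x)^2+y^2}\,du.\tag{A3}$$

Put $M(z)=\sup\{|q(z)|:q\in\mathcal Q,\ \|q\|\le1\}$, and choose $z_0=x_0+3i$ with $\Gamma(z_0)\ne0$. By (A2), $M$ is bounded in a disc about $z_0$. Outside this disc, on the four rays $|x-x_0|=|y|$, we have $1+u^2\le C\{(u-x)^2+y^2\}$. Thus (A3) yields $M(z)\le Ce^{C|z-z_0|}$ on those rays.

In each of the four right-angled sectors, apply the Phragmén–Lindelöf principle to $q(z)\exp\{-2C\bar\zeta(z-z_0)\}$, where $\zeta$ is the unit bisector. This is legitimate because $q$ has exponential type. The resulting bound does not depend on $q$, so
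$$M(z)\le Ce^{C|z|}\qquad(z\in\mathbb C).\tag{A4}$$

Choose $q_j\in\mathcal Q$ forming an orthonormal basis of the closure of $\mathcal Q$. Evaluation at $z$ is a bounded functional of norm $M(z)$, so $\sum_j|q_j(z)|^2=M(z)^2$. Define
$$k(z)=\sum_j\int_{|\zeta|\le2}q_j(z+\zeta)\,\overline{q_j(\bar z+\zeta)}\,dA(\zeta),$$
where $dA$ is area measure. By the Cauchy–Schwarz inequality and (A4), the series converges locally boundedly to an entire function of exponential type.

For real $x$ we have $k(x)=\int_{|\zeta|\le2}M(x+\zeta)^2\,dA(\zeta)$. The stated inequality follows from the submean value property of $|q|^2$ on the unit disc about $r$.

Finally, (A3) with $-5\le y\le-1$ gives
$$\log\{1+k(x)\}\le C+C\int\frac{\omega(u)}{1+(u-x)^2}\,du.$$
The right side is integrable against $(1+x^2)^{-1}$, because
$$\int\frac{dx}{(1+x^2)\{1+(u-x)^2\}}=\frac{2\pi}{4+u^2}.\qquad∎$$

**LEMMA 4.** *Let $L<\ell$ and $\eta>0$. There is a continuous $\psi$, supported in $|t|\le\eta$ and with $\psi(0)\neq0$, that has the following property. For $c\in\mathbb R^d$ with $|c|\le1$, put $\psi_c(t)=e^{-ic\cdot t}\psi(t)$. Then $e_s\mapsto\psi_c(\cdot-s)$, $s\in\mathcal I$, extends to a bounded linear map $S_c:H(\mathcal I)\to L^2(\mathbb R^d,dt)$.*

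*Proof.* Take $\rho=L/2$ in Lemma 3. Apply (a) to $f(z)=(1+z^2)^d\{1+k(z)\}$ with $a=\eta/4$, and put $B_1(z)=B(z)B(-z)$. This function is even and nonzero, has type at most $\eta/2$, and $fB_1$ is bounded on $\mathbb R$.

The function $\Psi(\lambda)=B_1(|\lambda|)$ is integrable on $\mathbb R^d$. Since $B_1$ is even, $\Psi$ extends to an entire function on $\mathbb C^d$. Since $|\mathrm{Im}\,(\lambda\cdot\lambda)^{1/2}|\le|\mathrm{Im}\,\lambda|$, the extension is bounded by $C\exp(\eta|\mathrm{Im}\,\lambda|/2)$.

By the Paley–Wiener–Schwartz theorem, $\Psi(\lambda)=\int e^{it\cdot\lambda}\psi(t)\,dt$ for a nonzero continuous $\psi$ supported in $|t|\le\eta/2$. Translate $\psi$ so that $\psi(0)\ne0$. This leaves $|\Psi|$ unchanged on $\mathbb R^d$ and keeps the support in $|t|\le\eta$.

Let $P=\sum_ja_je_{t_j}$ with $t_j\in\mathcal I$. For a unit vector $\theta$, the numbers $t_j\cdot\theta$ lie in an interval of length $L$. Hence $r\mapsto P(r\theta)$ has the same modulus on $\mathbb R$ as a member of $\mathcal Q$. For $r>0$, Lemma 3 with $x=|r\theta-c|$ gives
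$$|P(r\theta)\Psi(r\theta-c)|^2\le\frac{C}{(1+r^2)^{2d}}\int|P(s\theta)|^2\,d\mu_1(s).$$
Integrating against $r^{d-1}\,dr\,d\theta$, we obtain
$$\int|P(\lambda)\Psi(\lambda-c)|^2\,d\lambda\le C\int|P|^2\,d\mu.$$
The function $P(\lambda)\Psi(\lambda-c)$ is the Fourier transform of $\sum_ja_j\psi_c(\cdot-t_j)$, so Plancherel's theorem completes the proof. ∎

### The intersection theorem

**PROPOSITION 1.** *Let $L<\ell$, and let $\{A_\alpha\}$ be a nonempty family of compact subsets of $\mathcal I$ with intersection $K$. Then*
$$\bigcap_\alpha H(A_\alpha)\subset H(K^\epsilon)\qquad\text{for every }\epsilon>0.$$

*Proof.* By compactness, there are $\eta>0$ and finitely many of the sets $A_\alpha$ whose closed $\eta$-neighbourhoods have intersection inside $K^\epsilon$. Take $\psi$ and $S_c$ from Lemma 4, and let $F\in\bigcap_\alpha H(A_\alpha)$.

By continuity of $S_c$, the function $S_cF$ vanishes almost everywhere outside the closed $\eta$-neighbourhood of each $A_\alpha$. It therefore vanishes almost everywhere outside $K^\epsilon$.

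Let $h\in L^2(\mu)$ be such that $f(t)=\int e_th\,d\mu$ vanishes on $K^\epsilon$. It suffices to prove that $\int Fh\,d\mu=0$. Define the continuous function $\phi(t)=\int e_tFh\,d\mu$. Then
$$\int(S_cF)(t)f(t)\,dt=\int e^{-ic\cdot t}\psi(t)\phi(t)\,dt.\tag{A5}$$
Indeed, for $F=e_s$ both sides equal $\int\psi_c(t)f(t+s)\,dt$. Both sides are also continuous in $F\in H(\mathcal I)$, since $f$ is bounded and all the supports lie in a fixed bounded set.

The left side of (A5) is zero for every $|c|\le1$. The right side is an entire function of $c$, so it vanishes identically, and $\psi\phi\equiv0$. As $\psi(0)\neq0$, we conclude that $\int Fh\,d\mu=\phi(0)=0$. ∎

### Proof of Theorem 1

Let $\mathcal U$ be the countable class of finite unions of open balls with rational centres and radii. Put $L$ in $\mathcal E$ if, for some $U\in\mathcal U$,
$$H(U\cap L\mathcal I_1)\ne\bigcap_{L'>L}H(U\cap L'\mathcal I_1).$$
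For fixed $U$ and each such $L$, choose a unit vector in the right side that is orthogonal to the left side. Vectors belonging to different $L$ are orthogonal. Since $L^2(\mu)$ is separable, $\mathcal E$ is countable.

(i) Write $R=R(\xi)$. As $A$ ranges over sufficient sets and $\delta$ over positive numbers, the compact sets $\overline{A^\delta}\cap\mathcal I$ have intersection $R$. Let $\mathcal V$ be the intersection of the corresponding real Gaussian subspaces. By Lemma 1, $\xi$ is $\sigma(\mathcal V)$-measurable. By Proposition 1,
$$\mathcal V\subset H(R^\delta)\qquad(\delta>0).\tag{A6}$$
It remains to show that $\mathcal V\subset H(R^\epsilon\cap\mathcal I)$ for every $\epsilon>0$.

If $R$ is empty or lies in the interior of $\mathcal I$, this follows at once from (A6). Otherwise, suppose that $L\notin\mathcal E$, and choose $U\in\mathcal U$ with $R\subset U\subset R^\epsilon$. For each $L'>L$ we have $R^\delta\subset U\cap L'\mathcal I_1$ when $\delta$ is small. Hence
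$$\mathcal V\subset\bigcap_{L'>L}H(U\cap L'\mathcal I_1)=H(U\cap\mathcal I)\subset H(R^\epsilon\cap\mathcal I).$$

(ii) If $L>\ell$, a strictly smaller closed ball $A\subset\mathcal I$ determines $G$. For $t\in\mathcal I\setminus A$, the disjoint sets $A$ and $\{t\}$ are both sufficient for $1\{X(t)>0\}$, while the empty set is not. If $L>2\ell$, two disjoint closed balls in $\mathcal I$ determine $G$, so $R(\xi)$ is empty for every $\xi$.

(iii) The support of $\beta$ is clearly sufficient. Let $A$ be any sufficient set. By the observation preceding Lemma 1, $F=\int e_t\,d\beta(t)$ belongs to $H(A^\delta\cap\mathcal I)$ for every $\delta>0$.

Given $x\notin A$, take $\delta+\eta<\mathrm{dist}(x,A)$. The continuous function $S_cF=\psi_c*\beta$ vanishes at $x$, so
$$\int e^{ic\cdot t}\psi(x-t)\,d\beta(t)=0\qquad(|c|\le1).$$
By analyticity in $c$, the measure $\psi(x-\cdot)\beta$ is zero. Since $\psi(0)\ne0$, the point $x$ is outside the support of $\beta$. ∎

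### Proof of Theorem 2

(i) The absolutely continuous part of $\mu_1$ has density $w_1(r)=C|r|^{d-1}w(|r|)$. Under (3), there is an outer function $O$ in the Hardy space $H^1$ of the upper half-plane with $|O|=w_1$ on $\mathbb R$. It satisfies $\int e^{isr}O(r)\,dr=0$ for $s\ge0$.

Set $g(r)=e^{i\rho r}O(r)/w_1(r)$, except on a Lebesgue-null set carrying the singular part of $\mu_1$, where we set $g=0$. Then $g$ is bounded, nonzero and solves (A1). Since $\rho$ is arbitrary, Lemma 2 gives $\ell=\infty$.

(ii) Suppose first that (3) holds, so that (A6) is available. For $1/2\le a<1$, define $(D_aF)(\lambda)=F(a\lambda)$. By the assumption on $w$,
$$\int|D_aF|^2\,d\mu=a^{-d}\int|F(\lambda)|^2w(|\lambda|/a)\,d\lambda\le C\int|F|^2\,d\mu.$$
As $D_ae_t=e_{at}$, it follows that $D_aF\to F$ when $a\uparrow1$, for all $F\in L^2(\mu)$.

Let $F\in\mathcal V$. By (A6), $D_aF\in H(aR^\delta)$ for every $\delta>0$. For $a$ near 1 and then $\delta$ small, $aR^\delta\subset R^\epsilon\cap\mathcal I$. Hence $F\in H(R^\epsilon\cap\mathcal I)$, as required.

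For the converse it suffices to show that $\ell>0$ implies (3). Take $0<2\rho<\ell$ and a nonzero solution $g$ of (A1). Let $\chi$ be the Fourier transform of a nonzero smooth function supported in $[-\rho/2,\rho/2]$.

The measure $d\nu=\chi g\,d\mu_1$ is nonzero, and its Fourier transform vanishes on $[-\rho/2,\rho/2]$. The Cauchy–Schwarz inequality, the assumption on $w$ and the rapid decay of $\chi$ give $|\nu|([x,\infty))\le Cw(x)^{1/2}$ for $x>0$. Result (b) now gives (3). ∎

### Proof of Theorem 3

By stationarity we may use $\mathcal I=[0,2\pi]$. Put $N_j=4^j$ and $m_j=\lfloor\alpha j\rfloor$ for $j\ge j_0$, where $\alpha>0$ is small and $j_0$ is large. Let $\Lambda$ consist of the runs of integers within $m_j$ of $N_j$ or $-N_j$.

Take $G=V+Z$, where $V$ and $Z$ are independent stationary Gaussian processes. The process $V$ has spectral density $(1+\lambda^2)^{-4}$. The process $Z$ is $2\pi$-periodic, with spectral mass $(1+k^2)^{-1}$ at each integer $k\notin\Lambda$. Both have continuous versions, $V$ has three mean square derivatives, and (3) holds. Define
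$$F=V'(0)-V'(2\pi),\qquad \xi=1(F>0).$$

*Every interior point can be discarded.* Fix $t_0\in(0,2\pi)$, and put
$$q_j(t)=\left\{\frac{1-\cos(t-t_0)}{1-\cos t_0}\right\}^{\lfloor\gamma j\rfloor},$$
with $0<\gamma\le\alpha$ so small that $\sup q_j\le2^j$. Then $q_j$ has degree at most $m_j$, and $q_j(0)=1$. On a sufficiently short open interval $J\subset(0,2\pi)$ about $t_0$, we have $q_j\le4^{-3j}$ for all large $j$.

By the choice of $\Lambda$, $\int_0^{2\pi}Z(t)q_j(t)e^{-iN_jt}\,dt=0$. Also $V(0)-V(2\pi)=G(0)-G(2\pi)$. Integrate by parts three times, and bound the derivatives of $q_j$ by Bernstein's inequality. This gives, in the $L^2$ norm,
$$-N_j^2\int_0^{2\pi}G(t)q_j(t)e^{-iN_jt}\,dt-\{iN_j+q_j'(0)\}\{G(0)-G(2\pi)\}=F+O(j^32^{-j}).$$
Deleting $J$ from the integral changes the left side by $O(4^{-j})$. Thus $F\in H(\mathcal I\setminus J)$. It follows that $\xi$ is a function of $G$ on $\mathcal I$, and that $R(\xi)\subset\{0,2\pi\}$.

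*The endpoints are not sufficient.* Let $f_0$ be the periodic extension of $|t|$ from $[-\pi,\pi]$. Its Fourier coefficients satisfy $\hat f_0(k)=O(k^{-2})$. Let $\chi\ge0$ be smooth and periodic, equal to 0 on $[-1,1]$ and to 1 on $[2,4]$. Consider the system
$$\sum_{l\in\Lambda}\hat\chi(k-l)a_l=\hat f_0(k)\qquad(k\in\Lambda).\tag{A7}$$
Write its matrix as $\mathsf D+\mathsf O$, where $\mathsf D$ retains the entries with $k$ and $l$ in the same run.

By (c), a block of $\mathsf D$ at $\pm N_j$ has smallest eigenvalue at least $e^{-C(m_j+1)}$. For small $\alpha$ and large $j_0$, its inverse therefore has supremum operator norm at most $N_j^{1/4}$. The entries of $\mathsf O$ are $O\{\max(|k|,|l|)^{-10}\}$, because $\chi$ is smooth and distinct runs are widely separated.

Use the norm $\sup_k|k|^{7/4}|a_k|$. The sequence $\mathsf D^{-1}\hat f_0$ has finite norm, and $\mathsf D^{-1}\mathsf O$ is a strict contraction when $j_0$ is large. So (A7) has a solution with $a_k=O(|k|^{-7/4})$.

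The function
$$f(t)=\mathrm{Re}\Big\{f_0(t)-\chi(t)\sum_{k\in\Lambda}a_ke^{ikt}\Big\}$$
has a square-integrable derivative and no Fourier coefficients in $\Lambda$. Hence $f(t)=\mathrm{cov}\{Y_1,Z(t)\}$ for some $Y_1$ in the closed span of $Z$. It equals $|t|$ on $[-1,1]$.

Choose a smooth compactly supported $v$ that equals $-t$ on $[0,1]$ and $t-2\pi$ on $[2\pi-1,2\pi]$. Then $v(t)=\mathrm{cov}\{Y_2,V(t)\}$ for some $Y_2$ in the closed span of $V$.

The variable $Y_1+Y_2$ is uncorrelated with $G$ on $[0,1]\cup[2\pi-1,2\pi]$. Its covariance with $F$ is $v'(0)-v'(2\pi)=-2$. Therefore $F$ is outside the closed span of $G$ on these two intervals, and $\{0,2\pi\}$ is not sufficient for $\xi$. ∎

### Proof of Theorem 4

(i) Cover $R$ by finitely many open balls $J$ of radius $\delta$ with centres in $R$. For each of them, $\xi^*$ is not $\mathcal F(\mathcal I\setminus J)$-measurable. By (1), the excess error of classifiers that avoid $J$ is bounded away from zero. So, with probability tending to 1, $\hat T_n$ meets every ball, and every point of $R$ is within $2\delta$ of $\hat T_n$.

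(ii) Fix $\delta>0$. By continuity of $X$, the $\sigma$-field $\mathcal F(R^\delta)$ is generated by the points of $R^\delta$ in the countable dense set. Since $R$ is sufficient, finitely many of them support a classifier with excess error below $\delta$. Universal consistency and a diagonal argument now give the sets $T_n$.

We have $D(T_n)\ge D(R)-o(1)$. Hoeffding's inequality gives
$$\max_{T\in\mathcal T_n}|\widehat{\mathrm{err}}(T)-\mathrm{err}(\hat\xi_T)|=O_p(a_n).$$
Comparing (2) at $\hat T$ and $T_n$, and using Markov's inequality, we obtain
$$\mathrm{err}(\hat\xi_{\hat T})-\mathrm{err}(\xi^*)+\kappa_n\{D(R)-D(\hat T)\}\le O_p(a_n+b_n)+o(\kappa_n)=o_p(\kappa_n).$$
Since $D$ is bounded, the excess error tends to zero. Since the excess error is nonnegative, $D(\hat T)\ge D(R)-o_p(1)$.

By (i), $\mathrm{dist}(t,\hat T)\le\mathrm{dist}(t,R)+o_p(1)$ uniformly in $t$. Suppose that $\hat T$ contains a point $s$ with $\mathrm{dist}(s,R)\ge3\delta$. Then $\mathrm{dist}(t,\hat T)\le\mathrm{dist}(t,R)-\delta$ for all $t\in\mathcal I$ within $\delta$ of $s$. By convexity, these points have measure at least some $c_\delta>0$, whatever $s$ may be. Hence $D(\hat T)\le D(R)-c_\delta\delta+o_p(1)$, an event whose probability tends to zero. ∎

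### Proof of Theorem 5

We hide the label in the fine structure of one variable, as in Devroye (1982) and Shah and Peters (2020).

Take distinct interior points $t_1,t_2$. Let $U$ be $X(t_1)$ transformed by the distribution function of $G(t_1)$. Let $W$ indicate that $X(t_2)$ exceeds its Gaussian linear prediction from $X(t_1)$. By Proposition 1, $G(t_2)$ is outside the closed span of $G$ on any small ball about $t_1$. In particular, under the Gaussian law, $U$ is uniform and $W$ is an independent fair bit.

We specify laws of $(X,I)$ by densities $f(U,W,I)$ with respect to the product of the Gaussian law and counting measure. Put $\varphi(v,i)=3/4$ if $v=i$, and $\varphi(v,i)=1/4$ otherwise. For each $u$, let $f(u,v,i)$ take one of the forms
$$\text{I: } 1\{i=1(u>1/2)\},\qquad \text{II: } \varphi(v,i),\qquad \text{III: } 2\varphi(v,i)\,1\{i=\sigma(u)\},$$
where $\sigma$ is binary. Forms II and III will be used only on subintervals of $(0,1/4)$.

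All these laws satisfy Condition A, have $U$ uniform, and have $p(X)\ne1/2$. The Bayes rule is nonconstant and has $\{t_1,t_2\}$ as a sufficient set, so it is localizable by Theorem 1(i). If form II is absent, then $R=\{t_1\}$. If form II is used on an interval, the Bayes rule equals $W$ when $U$ falls in that interval. The observation preceding Lemma 1 then shows that $\{t_1\}$ is not sufficient, so $t_2\in R$.

Suppose that $\hat R_n$ is consistent for all these laws. Let $\mathcal A_n$ be the event that $\mathrm{dist}(t_2,\hat R_n)<|t_1-t_2|/2$. Start with form I everywhere and $n_0=1$.

At stage $j$, switch to form II on an interval $E_j\subset(2^{-j-2},2^{-j-1})$ of length at most $2^{-j}/(10n_{j-1})$. By consistency, there is an $n_j>n_{j-1}$ with $\mathrm{pr}(\mathcal A_{n_j})>0.9$.

Next divide $E_j$ into cells so short that, with probability at least $0.9$, no two of $n_j$ observations have $U$ in the same cell. Replace form II on $E_j$ by form III, with $\sigma$ an independent fair bit on each cell. Averaging form III over this bit gives form II. So, on the event that no cell is repeated, the averaged law of the sample is unchanged. Some fixed choice of the bits therefore has $\mathrm{pr}(\mathcal A_{n_j})>0.8$. Keep that choice and proceed to stage $j+1$.

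The limiting law uses only forms I and III, so it has $R=\{t_1\}$. A sample of size $n_j$ meets the intervals altered after stage $j$ with probability at most $0.1$. Hence $\mathrm{pr}(\mathcal A_{n_j})>0.7$ for every $j$ under the limiting law, contradicting consistency. ∎
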